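\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{The phase diagram of mixed $p$-spin glasses in a strong external field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We describe the Parisi measure of every mixed $p$-spin glass with Ising spins, at every temperature, when the external field is above a threshold. If $p$ is the effective degree of the model and $\lambda$ is the field in units of the standard deviation of the cavity field, the condition is $\lambda^2\geq 2\log p+\log\log p+K_0$, with $K_0$ universal. Under this condition, the generalized de Almeida--Thouless criterion characterizes the Replica Symmetric phase, and there is exactly one transition at each fixed $\lambda$. Below the transition temperature the Parisi measure consists of two atoms joined by a smooth positive density, and at zero temperature there is no overlap gap. This contains the low temperature theorem of Jagannath and Tobasco. For the pure $p$-spin model with $p$ large, we show that the threshold is optimal up to the additive constant.
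\end{abstract}

\maketitle

\section{Introduction}

A \emph{model} is a nonzero series $\xi_0(q)=\sum_{k\geq2}\beta_k^2q^k$ with radius of convergence larger than one. Given an inverse temperature $\beta>0$ and an external field $h\geq0$, set $\xi=\beta^2\xi_0$. The Parisi functional assigns to a probability measure $\mu$ on $[0,1]$ the number
\[
\cP(\mu)=u_\mu(0,h)-\frac12\int_0^1 q\,\xi''(q)\,\mu[0,q]\,dq,
\]
where
\[
\partial_qu_\mu+\frac{\xi''(q)}{2}\Big(\partial_{xx}u_\mu+\mu[0,q](\partial_xu_\mu)^2\Big)=0,\qquad u_\mu(1,x)=\log\cosh x.
\]
It has a unique minimizer \cite{ACunique}, the \emph{Parisi measure}. The Replica Symmetric phase, denoted by $RS$, is the set of $(\beta,h)$ for which this measure is a point mass.

Jagannath and Tobasco \cite{JT} compared $RS$ with the region given by a generalization of the condition of de Almeida and Thouless \cite{AT}. With $Z$ a standard Gaussian, let
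\begin{gather*}
Q_*=\big\{q\in[0,1]:\E\tanh^2(h+\sqrt{\xi'(q)}Z)=q\big\},\qquad
\alpha(q)=\xi''(q)\,\E\sech^4(h+\sqrt{\xi'(q)}Z),\\
\alpha=\min_{q\in Q_*}\alpha(q),\qquad AT=\{(\beta,h):\alpha\leq1\}.
\end{gather*}
They proved that $RS\subset AT$. Their main theorem \cite[Theorem 1.9]{JT} is a partial converse: for every model and every $h_0>0$ there is a $\beta_u$ such that
\begin{equation}\label{eq:JT}
AT\cap\{\beta\geq\beta_u,\ h\geq h_0\}\subset RS,
\end{equation}
and $h_0=0$ is allowed if $\xi_0''(0)>0$.

We strengthen this theorem in two ways. First, we replace $\beta_u$ and $h_0$ by a single lower bound on the field, which works at all temperatures and has the optimal dependence on the degree of the model. Second, above that bound we describe the Parisi measure on both sides of the AT line, down to zero temperature.

\subsection{Statement of main results}
Define the \emph{effective degree} and the \emph{normalized field} by
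\[
p=2+\frac{\xi_0'''(1)}{\xi_0''(1)},\qquad \lambda=\frac{h}{\sqrt{\xi'(1)}}=\frac{h}{\beta\sqrt{\xi_0'(1)}}.
\]
For a pure model $p$ is the degree, and for a polynomial $\xi_0$ it is at most the degree. Holding $\lambda$ fixed means holding the physical field $h/\beta$ fixed.

A constant is \emph{universal} if it does not depend on $\xi_0$, $\beta$ or $h$. We write $X\lesssim Y$ if $X\leq KY$ with $K$ universal, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. The symbol $O(\cdot)$ is used in the same sense.

\begin{theorem}\label{thm:main}
There is a universal constant $K_0$ with the following property. Let $\xi_0$ be any model, and fix $\lambda>0$ with
\begin{equation}\label{eq:SF}
\lambda^2\geq 2\log p+\log\log p+K_0.
\end{equation}
Then the following hold along the ray $h=\lambda\beta\sqrt{\xi_0'(1)}$.
\begin{enumerate}
\item For every $\beta>0$ the set $Q_*$ is a single point $q_*$. There is a $\beta_c\in(0,\infty)$, real analytic in $\lambda$, such that $\alpha-1$ has the sign of $\beta-\beta_c$.
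\item If $\beta\leq\beta_c$, the Parisi measure is $\delta_{q_*}$.
\item If $\beta>\beta_c$, the Parisi measure is
\[
\mu=c_-\delta_{q_-}+f(q)\mathbf 1_{[q_-,q_+]}(q)\,dq+c_+\delta_{q_+},
\]
where $0<q_-<q_+<1$, $c_\pm>0$, and $f$ is smooth and strictly positive on $[q_-,q_+]$.
\end{enumerate}
In particular, in the region \eqref{eq:SF} the sets $AT$ and $RS$ coincide and the support of the Parisi measure is connected.
\end{theorem}

\begin{remark}\label{rem:contains}
Theorem \ref{thm:main} contains \eqref{eq:JT}, including the case $h_0=0$, because the left side of \eqref{eq:JT} lies in the region \eqref{eq:SF} once $\beta_u$ is large. This is checked in Sect.\ \ref{sec:contains}. Part (1) answers, within this region, the two questions of \cite[Sect.\ 8.7]{JT}: whether $Q_*$ is a singleton, and whether the AT line is a curve.
\end{remark}

The next result gives the shape of the measure up to universal factors.

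\begin{theorem}\label{thm:shape}
Assume \eqref{eq:SF}. Then $\beta_c\asymp e^{\lambda^2/2}\sqrt{\xi_0'(1)}/\xi_0''(1)$. For $\beta>\beta_c$,
\[
\alpha\asymp\frac{\beta}{\beta_c},\qquad 1-q_-\asymp\frac{\alpha^2}{\xi''(1)},\qquad 1-q_+\asymp\frac1{\xi''(1)},\qquad c_-\asymp\frac1\alpha,\qquad c_+\asymp1,
\]
and for $q\in[q_-,q_+]$,
\[
\mu[0,q]\asymp\xi''(1)^{-1/2}(1-q)^{-1/2},\qquad f(q)\gtrsim\xi''(1)^{-1/2}(1-q)^{-3/2}.
\]
\end{theorem}

These bounds are uniform in $\beta$, so they persist at zero temperature. There the Parisi measure is replaced by a nondecreasing function $\gamma_*$ on $[0,1)$, whose definition we recall in Sect.\ \ref{sec:zero}.

\begin{corollary}\label{cor:zero}
Let $H=\lambda\sqrt{\xi_0'(1)}$, where $\lambda>0$ satisfies \eqref{eq:SF}. The zero temperature minimizer $\gamma_*$ for the model $\xi_0$ in the field $H$ vanishes on $[0,\underline q)$ and is strictly increasing on $[\underline q,1)$, for some $\underline q\in(0,1)$. Moreover
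\[
1-\underline q\asymp\frac{\xi_0''(1)}{\xi_0'(1)}e^{-\lambda^2},\qquad \gamma_*(q)\asymp\xi_0''(1)^{-1/2}(1-q)^{-1/2}\quad(\underline q\leq q<1).
\]
\end{corollary}

Strict monotonicity on $[\underline q,1)$ is the ``no overlap gap'' hypothesis of Sellke \cite[Lemma 1.5 and Corollary 1.6]{Sellke}. Under that hypothesis, for any prescribed accuracy, his message passing algorithm finds a configuration whose energy per spin is within that accuracy of the maximum, with probability tending to one. His theorem therefore applies to every model in a field satisfying \eqref{eq:SF}.

\subsubsection{The pure $p$-spin model}
For pure models of large degree, both conclusions in the last sentence of Theorem \ref{thm:main} fail just below the threshold.

\begin{theorem}\label{thm:sharp}
There is a universal constant $K_1$ with the following property. Let $\xi_0(q)=q^p$ with $p\geq K_1$, and let $\lambda>0$ satisfy
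\[
\lambda^2\leq2\log p+\log\log p-K_1.
\]
Then along the ray $h=\lambda\beta\sqrt{\xi_0'(1)}$ there is a nonempty open interval of $\beta$ on which $\alpha<1$ and the support of the Parisi measure is disconnected. In particular these points lie in $AT\setminus RS$.
\end{theorem}

Thus \eqref{eq:SF} is optimal, up to the additive constant, among conditions that involve only $p$ and $\lambda$. It need not be optimal for a given model. We do not compute $K_0$ or $K_1$.

\subsection{Outline of proofs of main results and discussion}

\subsubsection{Gaps and the self-consistency function}
On the support of the Parisi measure, a function $\Gamma$ built from the Parisi PDE satisfies $\Gamma(q)=q$ and $\Gamma'(q)\leq1$. A gap in the support therefore forces $\Gamma'$ to have a local maximum inside the gap. Following Lopatto \cite{LopFRSB}, we rule this out with an inequality for moments of the derivatives of the Parisi PDE solution. For a general model, the derivatives of $\log\Gamma'$ contain extra terms involving $\xi'''$, and one of these has the wrong sign.

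\subsubsection{Scale invariant estimates}
To absorb these terms we prove a quantitative moment inequality, Proposition \ref{prop:moments}. Lengths are measured in the unit $\ell=1/u_{xx}(t,0)$, and in this unit the constants are universal. The inequality is first proved for the diffusion started from Lebesgue measure. A comparison principle transfers it to the true diffusion, provided that the Gaussian law at the bottom of the support is nearly flat on the relevant scale.

\subsubsection{The strong field argument}
Under \eqref{eq:SF} there are two cases. At moderate temperatures, Replica Symmetry follows from a direct estimate. Otherwise the whole support lies within $O(e^{-\lambda^2/2}/\lambda)$ of $1$. The deviation from flatness and the terms involving $\xi'''$ are then both controlled by $p\lambda e^{-\lambda^2/2}$, and \eqref{eq:SF} says that this number is small. Conversely, in the pure model, a Replica Symmetric point with $\alpha(q)=1$ can exist only if this number is bounded. This gives Theorem \ref{thm:sharp}.

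\subsubsection{Outline of paper}
Sect.\ \ref{sec:background} reviews earlier work and Sect.\ \ref{sec:prelim} collects preliminaries. Sect.\ \ref{sec:moderate} treats moderate temperatures. The moment estimates are proved in Sect.\ \ref{sec:moments} and applied in Sect.\ \ref{sec:strong}. Theorem \ref{thm:sharp} is proved in Sect.\ \ref{sec:sharp}. The appendix contains two maximum principle arguments and the proof of Remark \ref{rem:contains}.

\section{Background and relation to previous results}\label{sec:background}

Let $H_N$ be the centered Gaussian process on $\{-1,1\}^N$ with covariance $N\xi(\sigma^1\cdot\sigma^2/N)$. By the theorems of Talagrand \cite{Tal} and Panchenko \cite{Pan},
\[
\lim_{N\to\infty}\frac1N\log\sum_\sigma e^{H_N(\sigma)+h\sum_i\sigma_i}=\log2+\min_\mu\cP(\mu).
\]
The minimizer is the order parameter of the system.

Jagannath and Tobasco conjectured that $AT=RS$. Lopatto \cite{LopAT} proved this for the Sherrington--Kirkpatrick (SK) model, and Mourrat and Schertzer \cite{MS} showed that it is false in general. For pure models, replica calculations predict a discontinuous transition in weak fields and a continuous one in strong fields \cite{dOF,GNS}. Theorems \ref{thm:main} and \ref{thm:sharp} locate this change for large $p$.

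Outside the Replica Symmetric phase, Auffinger and Chen \cite{ACprop} proved regularity of the Parisi measure on intervals contained in its support. Auffinger, Chen and Zeng \cite{ACZ} proved that the support is infinite at zero temperature. Lopatto showed that the support is an interval for the SK model, first at zero field \cite{LopFRSB} and then at every positive field \cite{LopField}. For the SK model, the form of the measure in Theorem \ref{thm:main}(3) is thus due to him, with no lower bound on the field. Full support at zero temperature for the zero field SK model is proved in \cite{HBChen,OpenAI}. Zhou \cite{Zhou} established the Gardner transition for pure models at zero field. Each of these results on interval support concerns either the SK model or zero field.

Our proof owes a great deal to \cite{LopFRSB,LopField}. The following ingredients come from \cite{LopFRSB}:
\begin{itemize}
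\item the gap argument and the functions $z$, $J$ and $\varphi$ of Sect.\ \ref{sec:moments};
\item the inequalities $J\geq0$ and $J'\leq zJ$, and the maximum principle method used for all the shape inequalities;
\item the factorization of the density and the use of shape conditions on its forward factor;
\item the covariance identity that underlies Lemma \ref{lem:crossing}.
\end{itemize}
Normalizing the profile at the origin, and deducing positivity of the density from the moment inequality, appear in \cite{LopField}. The approximation of a wide Gaussian by Lebesgue measure is the idea behind the dispersive estimates of \cite{JT}. What we add is the moment inequality with universal constants, its transfer from flat initial data uniformly in the temperature, and the analysis of both sides of the threshold. We prove all the shape inequalities that we use.

\section{Optimality conditions and preliminary estimates}\label{sec:prelim}

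\subsection{Rescaled time}
Assume $h>0$. Set $T=\xi'(1)$ and use $t=\xi'(q)\in[0,T]$ as time. Given $\mu$, put $m(t)=\mu[0,q]$ and $u(t,x)=u_\mu(q,x)$. Then
\[
\partial_tu+\tfrac12(u_{xx}+mu_x^2)=0,\qquad u(T,x)=\log\cosh x.
\]
The Auffinger--Chen diffusion is $dX_t=m(t)u_x(t,X_t)\,dt+dW_t$ with $X_0=h$, where $W$ is a Brownian motion. We write
\[
B=u_x,\qquad C=u_{xx},\qquad D=u_{xxx},\qquad A=u_{xxxx},\qquad S(x)=\sech^2x.
\]
Inside expectations, $B,C,D,A$ are evaluated at $(t,X_t)$. A prime on a function of $(t,x)$ denotes $\partial_x$, and a dot denotes $d/dt$. The density of $h+W_t$ is denoted by $n_t$.

We use the following standard facts. See \cite{ACprop} and \cite[Sects.\ 8.1--8.2]{JT}, and \cite[Lemmas 2.1 and 3.1]{LopField} for the form stated here.
\begin{enumerate}
\item[(P1)] The function $u$ is even in $x$, $B\to\pm1$ as $x\to\pm\infty$, and $0<C\leq1$. The spatial derivatives of $u$ of positive order are bounded and continuous, and $\partial_x^ju/C$ is bounded for $j\geq2$. These bounds may depend on $T$.
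\item[(P2)] If $m_n\to m$ in $L^1$, then the spatial derivatives of positive order converge uniformly. So do the diffusions, when driven by the same Brownian motion.
\item[(P3)] If $F$ is a polynomial in the spatial derivatives of positive order, then $t\mapsto\E F$ is Lipschitz. Its derivative is $\E F_0+m\,\E F_1$ a.e., where $F_0,F_1$ are polynomials of the same kind.
\end{enumerate}
For a parameter $b$, equal to $m(t)$ unless stated otherwise, define
\[
N_1=\E C^2,\qquad N_2=\E[D^2-2bC^3],\qquad N_3=\E[A^2-12bCD^2+6b^2C^4].
\]
The operator $\cL=\partial_t+\frac12\partial_{xx}+mB\partial_x$ satisfies $\cL B=0$, $\cL C=-mC^2$ and $\cL D=-3mCD$. It\^o's formula therefore gives, a.e.\ in $t$,
\begin{equation}\label{eq:ito}
\frac{d}{dt}\E B^2=N_1,\qquad \dot N_1=N_2,\qquad \frac d{dt}\E D^2-2m\frac d{dt}\E C^3=N_3.
\end{equation}
Let $\Gamma(q)=\E B^2$ at time $t=\xi'(q)$, so that $\Gamma'=\xi''N_1$. By (P2), $\Gamma$ and $\Gamma'$ are jointly continuous in $(q,\mu,\beta,h)$, since a change of $T$ amounts to a translation in time. For $q>0$, put
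\begin{equation}\label{eq:Lambda}
\chi(t)=\frac{\xi'''(q)}{\xi''(q)^2},\qquad \Lambda(t)=\log\Gamma'(q).
\qquad\text{Then}\qquad
\dot\Lambda=\frac{N_2}{N_1}+\chi,\qquad \dot\chi\geq-2\chi^2,
\end{equation}
where the last inequality holds because $\xi''''\geq0$.

\subsection{Optimality conditions}

\begin{proposition}[{\cite[Proposition 1.1]{JT}; see also \cite{Chen}}]\label{prop:opt}
A measure $\mu$ is the Parisi measure if and only if it is supported on the set of minimizers of
\[
G(q)=\frac12\int_q^1\xi''(y)\big(\Gamma(y)-y\big)\,dy.
\]
In that case $\Gamma(q)=q$ and $\Gamma'(q)\leq1$ for all $q\in\supp\mu$.
\end{proposition}

Since $\Gamma(0)>0$ and $\Gamma(1)<1$, the support lies in $(0,1)$. If $\mu=\delta_q$, then $u(t,x)=\log\cosh x+(T-t)/2$ for $t\geq\xi'(q)$. Hence $\Gamma(q)=q$ if and only if $q\in Q_*$, and $\Gamma'(q)=\alpha(q)$.

\begin{lemma}\label{lem:test}
Let $q\in Q_*$ and $\mu=\delta_q$. If $\alpha(q)\leq1$ and $\Gamma(y)\leq y$ on $[q,1]$, then $\mu$ is the Parisi measure.
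\end{lemma}
\begin{proof}
Before time $\xi'(q)$ we have $m=0$, so $\dot N_1\geq0$. Thus $\Gamma'\leq\Gamma'(q)\leq1$ on $[0,q]$, and $\Gamma(y)\geq y$ there. It follows that $q$ minimizes $G$.
\end{proof}

Write $F_j=\E S^j(h+W_t)$, a function of $(t,h)$. Then $Q_*$ is the zero set of
\[
\Theta(q)=1-F_1(\xi'(q),h)-q,
\]
and $\Theta(0)>0>\Theta(1)$. Since $S''=4S-6S^2$ and $S\leq1$,
\begin{equation}\label{eq:slope}
\Theta'(q)=\xi''(q)(3F_2-2F_1)-1\leq\alpha(q)-1.
\end{equation}

\subsection{Three elementary bounds}
Set
\[
\ell(t)=\frac1{C(t,0)},\qquad a=\frac hT=\frac{\lambda}{\sqrt T},\qquad \Delta=\frac{e^{-\lambda^2/2}}{\lambda}=\sqrt{2\pi}\,\frac{n_T(0)}a.
\]

\begin{lemma}\label{lem:comparison}
For every $\mu$, $t$ and $x$,
\[
1-B(t,x)\leq2\,\E[1-\tanh(x+W_{T-t})],\qquad 1\leq\ell(t)\lesssim1+\sqrt{T-t}.
\]
\end{lemma}
\begin{proof}
By (P2) we may take $m$ to be a step function. On $x\geq0$ we have $(\partial_t+\frac12\partial_{xx})B=-mBC\leq0$, and $B(t,0)=0$. The maximum principle gives $B(t,x)\geq\E\tanh(x+W_{T-t})$ for $x\geq0$. This proves the first bound for $x\geq0$. For $x<0$ its right side is at least $2$. Differentiating at $x=0$ gives $C(t,0)\geq\E S(W_{T-t})\gtrsim(1+\sqrt{T-t})^{-1}$.
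\end{proof}

Let $\psi_k(x)=\min(1,e^{-kx})$. Since $n_T(x)\leq n_T(0)e^{ax}$,
\begin{equation}\label{eq:tail}
\E\psi_k(h+W_T)\leq n_T(0)\Big(\frac1a+\frac1{k-a}\Big)\leq2\Delta\qquad\text{if }a\leq k-1\leq3.
\end{equation}

\begin{lemma}\label{lem:alphalarge}
Every $q\in Q_*$ satisfies $q\geq\frac12\tanh^2h$. For each model and each $q_0,\lambda_0>0$ there is a $c>0$ such that $\alpha(q)\geq c\beta$ whenever $\beta\geq1$, $q\geq q_0$ and $0\leq\lambda\leq\lambda_0$.
\end{lemma}
\begin{proof}
For the first claim, restrict the expectation to $Z\geq0$. For the second, $\xi''(q)\geq\beta^2\xi_0''(q_0)$, while the density of $h+\sqrt{\xi'(q)}Z$ on $[-1,1]$ is at least $c'/\beta$, with $c'>0$ depending on $\xi_0,q_0,\lambda_0$.
\end{proof}

\section{The RS phase at moderate temperatures}\label{sec:moderate}

\begin{proposition}\label{prop:moderate}
Suppose that $\lambda$ exceeds a universal constant and that $\xi''(1)\Delta\leq1/100$. Then, for every $q\in Q_*$, we have $\alpha(q)<1$ and $\delta_q$ is the Parisi measure.
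\end{proposition}
\begin{proof}
Take $\mu=\delta_q$ and $t_*=\xi'(q)>0$. For $y\in[q,1]$ and $t=\xi'(y)$,
\[
1-\Gamma(y)=\E S(X_t),\qquad \Gamma'(y)=\xi''(y)\,\E S^2(X_t).
\]
We show that $\Gamma'(y)<1$ at every $y\in[q,1]$ with $\Gamma(y)=y$. This gives $\alpha(q)<1$ and $\Gamma(y)<y$ on $(q,1]$, so Lemma \ref{lem:test} applies.

Suppose first that $a\leq3$. The function $x\mapsto\E S^2(x+W_{t-s})$ is even and nonincreasing in $|x|$, and the drift of $X$ points away from $0$. By It\^o's formula, $\E S^2(X_t)\leq\E S^2(h+W_t)$. Next, $S^2\leq16\psi_4$, and $\psi_4(x)\leq2\,\E\psi_4(x+W_{T-t})$ because $\psi_4$ is nonincreasing. By \eqref{eq:tail}, $\Gamma'(y)\leq64\,\xi''(1)\Delta<1$.

Suppose now that $a>3$. Since $\xi''(y)(1-y)\leq T$ and $1-y=\E S(X_t)$,
\[
\Gamma'(y)\leq T\,\frac{\E S^2(X_t)}{\E S(X_t)}=T\int S(x)\varpi(x)\,dx,
\]
where $\varpi$ is the probability density proportional to $S$ times the density of $X_t$. Let $\theta=t_*/t\leq1$. By Girsanov's theorem and the Brownian bridge decomposition, the density of $X_t$ is
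\[
e^{-(t-t_*)/2}\cosh(x)\,n_t(x)\,\E\sech\Big(\theta x+(1-\theta)h+\sqrt{\theta(t-t_*)}\,Z\Big).
\]
Hence $(\log\varpi)'(x)\geq(h-x)/t-2$, which is at least $5a/6-2\geq a/6$ for $x\leq h/6$. Translating by $h/12$, we see that $\varpi$ gives mass at most $e^{-ah/72}=e^{-\lambda^2/72}$ to $(-\infty,h/12]$. On the complement, $S\leq4e^{-h/6}$. Since $T=\lambda^2/a^2\leq\lambda^2$ and $T=h^2/\lambda^2$,
\[
\Gamma'(y)\leq\lambda^2e^{-\lambda^2/72}+4\lambda^{-2}h^2e^{-h/6}.
\]
This is less than $1$ for large $\lambda$, uniformly in $h$.
\end{proof}

\section{Scale invariant moment estimates}\label{sec:moments}

This section proves the main technical estimate. In what follows, $\eta$ and $K$ denote positive universal constants that may change from line to line.

\begin{proposition}\label{prop:moments}
There is a universal $\vartheta_0>0$ with the following property. Suppose that $m=0$ on $[0,t_0)$ and that, for some $L\geq1$,
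\[
T-t_0\leq L^2,\qquad \vartheta:=\big(a+T^{-1/2}\big)L\leq\vartheta_0.
\]
Let $t\in[t_0,T)$, $b\in[m(t-),m(t)]$ and $\ell=\ell(t)$. Then
\begin{gather}
\E(1-B^2)\asymp\ell^2N_1,\qquad \E C^3\asymp\ell^{-1}N_1,\qquad \E D^2\asymp\ell^{-2}N_1,\label{eq:sizes}\\
\ell^2N_2/N_1\leq K(1-b\ell)-\eta,\label{eq:second}\\
\ell^4N_3/N_1\geq\eta-K\ell^2|N_2|/N_1.\label{eq:third}
\end{gather}
Moreover $n_{t_0}(0)\asymp n_T(0)$, and $N_1\asymp n_T(0)/\ell$ at $t=t_0$.
\end{proposition}

We first prove the corresponding inequalities for functions of $x$ alone, and then compare with the diffusion.

\subsection{Admissible profiles}

\begin{definition}
Let $u$ and $V$ be smooth even functions on $\R$, and let $b\geq0$. Write $B,C,D,A$ for the first four derivatives of $u$. Suppose that $C>0$ and $B(+\infty)=1$, and set
\[
z=-\frac{C'}{2C},\qquad c=bC,\qquad J=z'-c.
\]
The triple $(u,b,V)$ is \emph{admissible} if $z$, $V'$ and all their derivatives are bounded and, on $[0,\infty)$,
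\begin{gather}
J\geq0,\qquad -2zJ\leq J'\leq zJ,\label{eq:back}\\
0\leq V'\leq b,\qquad V''\geq0,\qquad (V'^2-V'')'\geq0.\label{eq:forw}
\end{gather}
\end{definition}

Admissibility is preserved by the scaling
\begin{equation}\label{eq:scaling}
\big(u(x),\,b,\,V(x)\big)\longmapsto\big(u(\ell x)/\ell,\ \ell b,\ V(\ell x)\big).
\end{equation}
In this subsection we fix an admissible triple with $C(0)=1$, and all integrals are over $[0,\infty)$. Let $w$ be the multiple of $e^{bu-V}$ with $w(0)=1$, and let $\kappa=z'(0)=b+J(0)$.

\begin{lemma}\label{lem:profile}
We have $1\lesssim\kappa\leq1$ and, on $[0,\infty)$,
\begin{gather*}
J(0)C\leq J\leq J(0)C^{-1/2},\qquad \kappa C\leq z'\leq C^{-1/2},\qquad z^2\leq2C^{-1/2},\\
1-B\leq C\leq\min(1,e^{1-x}),\qquad e^{-x}\leq w\leq C^{-1/2}.
\end{gather*}
On $[0,\frac12]$ we have $C\asymp w\asymp1$ and $z\gtrsim x$. If $F$ is any of the functions
\begin{equation}\label{eq:list}
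1-B^2,\quad C^2,\quad C^3,\quad D^2,\quad D^2-2bC^3,\quad A^2-12bCD^2+6b^2C^4,
\end{equation}
then $|F|w\lesssim e^{-x/2}$. For the first four of them, $\int Fw\,dx\asymp1$.
\end{lemma}
\begin{proof}
Since $z'=bC+J\geq0$, we have $z\geq bB\geq0$, so $C$ is nonincreasing. By \eqref{eq:back}, $J/C$ is nondecreasing and $J\sqrt C$ is nonincreasing. This gives the bounds on $J$, and then $\kappa C\leq z'\leq\kappa C^{-1/2}$. Thus $z\geq\kappa B$ and $C'=-2zC\leq-\kappa(B^2)'$. So $0<C\leq1-\kappa B^2$, which forces $\kappa\leq1$. Also $(z^2)'\leq2\kappa zC^{-1/2}=2\kappa(C^{-1/2})'$, so $z^2\leq2\kappa C^{-1/2}$.

As $z$ is nondecreasing,
\[
C(x)=\int_x^\infty2zC\geq2z(x)(1-B(x)),\qquad 1-C(x)=\int_0^x2zC\leq2z(x)B(x).
\]
Hence $BC\geq(1-B)(1-C)$, that is, $C\geq1-B$. Since $B'=C$, this yields $1-B\leq e^{-x}$. For $x\geq1$ we deduce $C(x)\leq\int_{x-1}^xC\leq e^{1-x}$. Now
\[
1=\int2zC\leq2\sqrt{2\kappa}\int C^{3/4}\lesssim\sqrt\kappa .
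\]
The bounds on $w$ follow from $-1\leq-b\leq(\log w)'=bB-V'\leq z$. On $[0,\frac12]$ we have $B\leq x$, so $C\geq\frac12$ and $z\geq\kappa x/2$.

Finally, $D=-2zC$ and $A=(4z^2-2z')C$. So every $F$ in \eqref{eq:list} satisfies $|F|\lesssim C$, whence $|F|w\lesssim\sqrt C\lesssim e^{-x/2}$. The lower bounds on the integrals come from $[0,\frac12]$.
\end{proof}

\begin{lemma}\label{lem:crossing}
Let $I_2=\int(D^2-2bC^3)w\,dx$ and $I_3=\int(A^2-12bCD^2+6b^2C^4)w\,dx$. Then
\[
I_2\leq K(1-b)-\eta,\qquad I_3\geq\eta-K|I_2|.
\]
\end{lemma}
\begin{proof}
Let $d\nu=v\,dx$ with $v=C^2w$. Its total mass satisfies $|\nu|\asymp1$. Put
\[
\varphi=2z^2-c,\qquad Y=z-bB+V',\qquad R=zJ-J'.
\]
Then $R\geq0$, $0\leq V'\leq Y\leq z+1$ and $Y'=J+V''\geq V''\geq0$. We will use $z'=c+J$ and $c'=-2zc$ throughout. They give
\[
I_2=2\int\varphi\,d\nu,\qquad I_3=\int\big(16z^4-64z^2c-16z^2J+10c^2+8cJ+4J^2\big)\,d\nu.
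\]
Since $v'=-(3z+Y)v$, every odd function $g$ that is bounded with bounded derivative satisfies
\begin{equation}\label{eq:ibp}
\int g'\,d\nu=\int g\,(3z+Y)\,d\nu.
\end{equation}

\emph{Step 1: the bound on $I_2$.} Taking $g=z$ and using Lemma \ref{lem:profile},
\begin{equation}\label{eq:I2}
I_2=2\int(J-z^2-zY)\,d\nu\leq KJ(0)-\eta.
\end{equation}
The first claim follows, because $J(0)=\kappa-b\leq1-b$.

\emph{Step 2: an identity for $I_3$.} We have $\varphi'=6zc+4zJ\geq0$. Apply \eqref{eq:ibp} first with $g=\varphi Y$, and then with $g=\varphi'-3z\varphi=9zc+4zJ-6z^3$. This gives
\begin{align*}
\int\varphi\,(Y^2-Y')\,d\nu&=\int(9zc+4zJ-6z^3)\,Y\,d\nu\\
&=\int\big(18z^4-63z^2c-30z^2J+9c^2+13cJ+4J^2+4zJ'\big)\,d\nu.
\end{align*}
Add to this the integrals of $4zR=4z^2J-4zJ'$ and of
\[
\varphi\,(5J-z^2-c)=-2z^4-z^2c+10z^2J+c^2-5cJ.
\]
The result is
\begin{equation}\label{eq:I3}
I_3=\int\varphi\Psi\,d\nu+4\int zR\,d\nu,\qquad \Psi=Y^2-Y'+5J-z^2-c.
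\end{equation}
By \eqref{eq:forw}, $2YY'-V'''\geq2V'V''-V'''\geq0$. Therefore
\begin{equation}\label{eq:Psi}
\Psi'=(2YY'-V''')+2zJ-4R\geq2zJ-4R.
\end{equation}
Also $|\int\Psi\,d\nu|\lesssim1$, by Lemma \ref{lem:profile} and \eqref{eq:ibp} with $g=Y$.

\emph{Step 3: the sign of $I_3$.} Let $\bar\varphi=I_2/(2|\nu|)$ be the mean of $\varphi$, and set $\Phi(x)=\int_x^\infty(\varphi-\bar\varphi)\,d\nu$. We claim that
\begin{equation}\label{eq:Phi}
0\leq\Phi\leq zv.
\end{equation}
Both $\Phi$ and $zv-\Phi$ vanish at $0$ and at $\infty$. Their derivatives are
\[
(\bar\varphi-\varphi)\,v\qquad\text{and}\qquad(J-z^2-zY-\bar\varphi)\,v.
\]
In each case the factor in parentheses is nonincreasing. For the second, this holds because $(J-z^2)'\leq zJ-2zJ\leq0$ and $zY$ is nondecreasing. So each of the two functions first increases and then decreases, which proves \eqref{eq:Phi}.

Integrating by parts, $\int(\varphi-\bar\varphi)\Psi\,d\nu=\int\Psi'\Phi\,dx$. By \eqref{eq:I3}--\eqref{eq:Phi} and $J\geq J(0)C$,
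\[
I_3\geq-K|I_2|+\int\big(2zJ\Phi+4R\,(zv-\Phi)\big)\,dx\geq-K|I_2|+J(0)\int(-C')\Phi\,dx.
\]
Since $\varphi'\geq4zz'\geq-2\kappa C'$,
\begin{align*}
\int(-C')\Phi\,dx&=\frac1{2|\nu|}\iint\big(\varphi(x)-\varphi(y)\big)\big(C(y)-C(x)\big)\,d\nu(x)\,d\nu(y)\\
&\geq\frac{\kappa}{|\nu|}\iint\big(C(x)-C(y)\big)^2\,d\nu(x)\,d\nu(y)\gtrsim1.
\end{align*}
In the last step we used that $v\asymp1$ and $-C'\gtrsim x$ on $[0,\frac12]$. Finally, \eqref{eq:I2} gives $J(0)\geq(\eta-|I_2|)/K$, and the second claim follows.
\end{proof}

\subsection{Comparison with flat initial data}

\begin{proof}[Proof of Proposition \ref{prop:moments}]
For small $\vartheta_0$ we have $t_0\geq T/2$, and
\[
0\leq\frac{h^2}{2t_0}-\frac{h^2}{2T}\leq a^2L^2\leq1.
\]
Hence $n_{t_0}(0)\asymp n_T(0)$.

For the remaining claims we may assume that $m$ is a step function. Indeed, replace $m$ by $\lfloor nm\rfloor/n$ before $t$ and by $\lceil nm\rceil/n$ from $t$ on. This preserves the hypotheses, and the conclusions pass to the limit by (P2).

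For $s\geq t_0$, let $\rho(s,\cdot)$ be the density of $X_s$, so that $\rho(t_0,\cdot)=n_{t_0}$. Let $\bar\rho(s,\cdot)$ be the density obtained by running the same diffusion from Lebesgue measure at time $t_0$. On an interval where $m$ is constant, $e^{mu}$ solves the backward heat equation. It follows that $\rho e^{-mu}$ and $\bar\rho e^{-mu}$ solve the forward heat equation there.

Write $\bar\rho=e^{mu-V}$, with $b$ in place of $m$ at the final time $t$. By Lemmas \ref{lem:back} and \ref{lem:forw} in the appendix, the triple $(u(t,\cdot),b,V(t,\cdot))$ is admissible, and $V'(s,x)$ is bounded and has the sign of $x$ for all $s\in[t_0,t]$.

The ratio $g=\rho/(n_{t_0}(0)\bar\rho)$ is bounded and continuous in time. Between the jumps of $m$ it solves
\[
\partial_sg=\tfrac12g''-V'g',\qquad g(t_0,x)=\exp\Big(\frac{hx}{t_0}-\frac{x^2}{2t_0}\Big).
\]
By Lemma \ref{lem:comparison}, there is a universal $\sigma\in(0,1]$ with $\sigma/L\leq1/(4\ell)$. If $\vartheta\leq\sigma/4$, then
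\[
|g(t_0,x)-1|\leq\Big(\frac{2\vartheta|x|}L+\frac{\vartheta^2x^2}{L^2}\Big)e^{2\vartheta|x|/L}\leq K\vartheta\cosh(\sigma x/L).
\]
The function $e^{\sigma^2(s-t_0)/(2L^2)}\cosh(\sigma x/L)$ solves the heat equation and its $x$-derivative has the sign of $x$. It is therefore a supersolution of the equation for $g$. By the maximum principle,
\begin{equation}\label{eq:ratio}
|g(t,x)-1|\lesssim\vartheta\,e^{|x|/(4\ell)}.
\end{equation}

Now apply the scaling \eqref{eq:scaling}. The scaled triple has $C(0)=1$, its parameter is $b\ell\leq1$, and its weight is $w(x)=\bar\rho(t,\ell x)/\bar\rho(t,0)$. Let $F$ be one of the functions \eqref{eq:list} for the scaled triple. By \eqref{eq:ratio} and Lemma \ref{lem:profile},
\[
\E F(X_t/\ell)=2\ell\,n_{t_0}(0)\,\bar\rho(t,0)\Big(\int_0^\infty Fw\,dx+O(\vartheta)\Big).
\]
In the order of \eqref{eq:list}, the left sides are
\[
\E(1-B^2),\quad \ell^2N_1,\quad \ell^3\,\E C^3,\quad \ell^4\,\E D^2,\quad \ell^4N_2,\quad \ell^6N_3.
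\]
Divide each by the second and take $\vartheta_0$ small. Lemmas \ref{lem:profile} and \ref{lem:crossing} then give \eqref{eq:sizes}--\eqref{eq:third}. At $t=t_0$ we have $\bar\rho=1$, which gives the last claim.
\end{proof}

\section{The strong field argument}\label{sec:strong}

In this section we assume \eqref{eq:SF} and set
\[
\eps=p\lambda e^{-\lambda^2/2}=p\lambda^2\Delta.
\]
We have $\lambda^2\geq K_0$. Since $\lambda e^{-\lambda^2/2}$ decreases for $\lambda\geq1$, we also have $\eps\leq\sqrt{3+2K_0}\,e^{-K_0/2}$. By the choice of $K_0$, we may therefore take $\lambda$ larger, and $\eps$ smaller, than any given universal constant. The Cauchy--Schwarz inequality gives $\xi''(1)^2\leq\xi'(1)(\xi''(1)+\xi'''(1))$, so
\[
\xi''(1)\leq pT.
\]
In view of Proposition \ref{prop:moderate}, the case that remains is
\begin{equation}\label{eq:low}
L^2:=100\,\xi''(1)\Delta>1.
\end{equation}

\subsection{Localization of the support}

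\begin{lemma}\label{lem:local}
Assume \eqref{eq:low}. Let $\mu$ be either the Parisi measure or $\delta_q$ with $q\in Q_*$. Put $q_-=\min\supp\mu$ and $t_0=\xi'(q_-)$. Then
\[
T^{-1/2}\leq a\leq10\sqrt\eps,\qquad 1-q_-\leq16\Delta,
\]
and the hypotheses of Proposition \ref{prop:moments} hold. For $y\in[q_-,1]$ and $t=\xi'(y)$,
\[
\xi''(y)\asymp\xi''(1),\qquad \chi(t)\,\ell(t)^2\lesssim\eps.
\]
\end{lemma}
\begin{proof}
We have $a^2L^2=\lambda^2L^2/T\leq100\eps$ and $T^{-1/2}=a/\lambda\leq a$. Thus $a\leq10\sqrt\eps\leq1$ and $\vartheta\leq20\sqrt\eps$.

For both choices of $\mu$ we have $\Gamma(q_-)=q_-$ and $X_{t_0}=h+W_{t_0}$. By Lemma \ref{lem:comparison} and \eqref{eq:tail},
\[
1-q_-\leq2\,\E[1-B(t_0,X_{t_0})]\leq4\,\E[1-\tanh(h+W_T)]\leq8\,\E\psi_2(h+W_T)\leq16\Delta.
\]
Hence $T-t_0\leq\xi''(1)(1-q_-)\leq L^2$. Since $\xi'''(1)\leq p\,\xi''(1)$ and $p\Delta\leq\eps$, we get $\xi''(y)\geq(1-16\eps)\xi''(1)$. Therefore $\chi\lesssim p/\xi''(1)$ and $\chi\ell^2\lesssim\chi L^2\lesssim p\Delta\leq\eps$.
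\end{proof}

\subsection{The AT line}

\begin{lemma}\label{lem:RS}
Assume \eqref{eq:low}. If $q\in Q_*$ and $\alpha(q)\leq1$, then $\delta_q$ is the Parisi measure.
\end{lemma}
\begin{proof}
Take $\mu=\delta_q$. For $t\in[\xi'(q),T)$ we have $b=\ell=1$. By \eqref{eq:Lambda}, \eqref{eq:second} and Lemma \ref{lem:local}, $\dot\Lambda\leq-\eta+K\eps<0$. So $\Gamma'\leq\alpha(q)\leq1$ on $[q,1]$, and Lemma \ref{lem:test} applies.
\end{proof}

\begin{lemma}\label{lem:line}
Part (1) of Theorem \ref{thm:main} holds. If $\alpha\geq1$, then \eqref{eq:low} holds and $\alpha\asymp\xi''(1)\,n_T(0)$.
\end{lemma}
\begin{proof}
If \eqref{eq:low} fails, then $\alpha(q)<1$ on $Q_*$ by Proposition \ref{prop:moderate}, and $\Theta'<0$ on $Q_*$ by \eqref{eq:slope}.

Assume \eqref{eq:low}, and let $q\in Q_*$ and $t=\xi'(q)$. For $j=1,2$,
\[
F_j=n_t(0)\int_\R S^j(x)\,e^{hx/t-x^2/(2t)}\,dx.
\]
By Lemma \ref{lem:local}, $h/t\leq2a$ and $1/t\leq2a^2$, with $a$ small. Hence $F_j\asymp n_T(0)$, and so $\alpha(q)\asymp\xi''(1)n_T(0)$. Moreover the average $\langle\cdot\rangle$ with weight $S^jn_t$ satisfies $\langle x^2\rangle\lesssim1$. Differentiating the Gaussian density,
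\begin{equation}\label{eq:Fder}
\begin{aligned}
\partial_t\log F_j&=\tfrac12\big\langle(h-x)^2/t^2-1/t\big\rangle=O(a^2),\\
(2t\partial_t+h\partial_h)\log F_j&=-1+\big\langle(x^2-hx)/t\big\rangle=-1+O(a).
\end{aligned}
\end{equation}
Since $n_T(0)\leq a\Delta$ and $Ta^2=\lambda^2$,
\[
|\Theta'(q)+1|\lesssim\xi''(1)\,n_T(0)\,a^2\leq p\lambda^2\Delta\,a=\eps a.
\]
Thus in all cases $\Theta'<0$ at every zero of $\Theta$. So $Q_*=\{q_*\}$, and $q_*$ and $\alpha$ are real analytic in $(\beta,h)$ by the implicit function theorem.

Now fix $\lambda$ and consider a point at which $\alpha=1$. Then \eqref{eq:low} holds and $\xi''(q_*)F_1\asymp1$. Let $\omega=\xi''(q_*)\,\beta\,dq_*/d\beta$, the derivative being taken along the ray. Differentiating $1-q_*=F_1$ and using \eqref{eq:Fder},
\[
\omega=\xi''(q_*)F_1\big(1+O(a)+O(a^2)\,\omega\big),
\]
so $\omega=O(1)$. Consequently
\[
\beta\frac{d}{d\beta}\log\alpha=2+\chi\omega-1+O(a)+O(a^2)\,\omega=1+O(\sqrt\eps)>0.
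\]
For small $\beta$ we have $\alpha\leq\xi''(1)<1$. For large $\beta$, \eqref{eq:low} holds and
\begin{equation}\label{eq:alphasize}
\alpha\asymp\xi''(1)\,n_T(0)=\beta\,\frac{\xi_0''(1)\,e^{-\lambda^2/2}}{\sqrt{2\pi\xi_0'(1)}}\longrightarrow\infty.
\end{equation}
Hence $\alpha-1$ has exactly one zero $\beta_c$ on the ray. This zero is simple, so it is analytic in $\lambda$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:shape}}
Part (1) of Theorem \ref{thm:main} is Lemma \ref{lem:line}. Part (2) follows from Proposition \ref{prop:moderate} and Lemma \ref{lem:RS}. The estimates for $\beta_c$ and $\alpha$ follow from \eqref{eq:alphasize}, which is valid whenever $\alpha\geq1$.

Let $\beta>\beta_c$, so that $\alpha>1$ and \eqref{eq:low} holds. Let $\mu$ be the Parisi measure. It is not a point mass, by Proposition \ref{prop:opt}. Let $q_-<q_+$ be the extreme points of its support, and put $t_\pm=\xi'(q_\pm)$. By Lemma \ref{lem:local}, Proposition \ref{prop:moments} applies with $t_0=t_-$. From \eqref{eq:third} and $\chi\ell^2\lesssim\eps$ we obtain, for $t\in[t_-,t_+]$,
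\begin{equation}\label{eq:key}
\frac{N_2}{N_1}=-\chi\quad\Longrightarrow\quad\frac{N_3}{N_1}-3\chi^2\gtrsim\ell^{-4}.
\end{equation}

\emph{Step 1: the support is an interval.} Suppose that $(y_1,y_2)$ is disjoint from the support and has its endpoints in the support. By Proposition \ref{prop:opt}, $\Gamma'\leq1$ at $y_1$ and $y_2$, and $\Gamma'$ has average $1$ on $[y_1,y_2]$. So $\Gamma'$ attains its maximum over $[y_1,y_2]$ at an interior point. At the corresponding time, $\dot\Lambda=0$ and $\ddot\Lambda\leq0$. But $m$ is constant on the gap, so by \eqref{eq:ito}, \eqref{eq:Lambda} and \eqref{eq:key},
\[
\ddot\Lambda=\frac{N_3}{N_1}-\Big(\frac{N_2}{N_1}\Big)^2+\dot\chi\geq\frac{N_3}{N_1}-3\chi^2>0.
\]
This is a contradiction. Hence $\supp\mu=[q_-,q_+]$.

\emph{Step 2: regularity.} We argue as in \cite{ACprop}. On $[q_-,q_+]$ we have $\Gamma(q)=q$, so $N_1=1/\xi''(q)$. Therefore $N_2=-\chi N_1$ a.e., that is,
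\begin{equation}\label{eq:m}
m(t)=\frac{\E D^2+\chi N_1}{2\,\E C^3}.
\end{equation}
The right side is continuous and $m$ is right continuous, so \eqref{eq:m} holds on all of $[t_-,t_+)$. Extend $m$ from this interval to $[t_-,t_+]$ by continuity. If the extension is $C^k$, then by (P3) the right side of \eqref{eq:m} is $C^{k+1}$. So the extension is smooth. Thus $\mu$ consists of the smooth density $f(q)=\xi''(q)\dot m(t)$ and the masses $c_-=m(t_-)$ and $c_+=1-m(t_+-)$ at the endpoints.

\emph{Step 3: the estimates.} For $q\in[q_-,q_+]$, \eqref{eq:sizes} gives
\begin{equation}\label{eq:ell}
1-q=\E(1-B^2)\asymp\ell^2N_1\asymp\ell^2/\xi''(1).
\end{equation}
At $t_+$ we have $\ell=1$. At $t_-$, the last claim of Proposition \ref{prop:moments} gives $\ell\asymp\xi''(1)n_T(0)\asymp\alpha$. This proves the estimates for $1-q_\pm$.

By \eqref{eq:m}, \eqref{eq:sizes} and $0\leq\chi\ell^2\lesssim\eps$, we have $m\asymp1/\ell$ on $[t_-,t_+)$. This is also true at $t_+$, where $m=\ell=1$. Together with \eqref{eq:ell}, it proves the estimates for $\mu[0,q]$ and $c_-$.

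Next apply \eqref{eq:second} at $t_+$ with $b=m(t_+-)$. There $N_2/N_1=-\chi$ by continuity, so $Kc_+\geq\eta-\chi\geq\eta/2$.

Finally, differentiate $N_2+\chi N_1=0$ on $(t_-,t_+)$. By \eqref{eq:ito} and \eqref{eq:key},
\[
2\dot m\,\E C^3=N_3+(\dot\chi-\chi^2)N_1\geq N_3-3\chi^2N_1\gtrsim\ell^{-4}N_1.
\]
Hence $\dot m\gtrsim\ell^{-3}$ by \eqref{eq:sizes}. With \eqref{eq:ell}, this is the lower bound on $f$, which extends to the endpoints by continuity. \qed

\subsection{Zero temperature}\label{sec:zero}
For a nonnegative, nondecreasing, right continuous and integrable function $\gamma$ on $[0,1)$, let $U_\gamma$ solve
\[
\partial_qU_\gamma+\frac{\xi_0''}2\big(\partial_{xx}U_\gamma+\gamma\,(\partial_xU_\gamma)^2\big)=0,\qquad U_\gamma(1,x)=|x|,
\]
and set $\cP_\infty(\gamma)=U_\gamma(0,H)-\frac12\int_0^1q\,\xi_0''(q)\gamma(q)\,dq$. This functional is continuous in $L^1$, and with $h=\beta H$ we have $\beta^{-1}\min\cP\to\min\cP_\infty$ as $\beta\to\infty$ \cite{ACground}. Its minimizer $\gamma_*$ is unique \cite{CHL}; see also \cite[Theorem 1]{Sellke}.

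\begin{proof}[Proof of Corollary \ref{cor:zero}]
For $\beta>\beta_c$ let $\mu_\beta$ be the Parisi measure at $h=\beta H$, and put $\gamma_\beta(q)=\beta\mu_\beta[0,q]$. The function $\beta^{-1}u_{\mu_\beta}(q,\beta x)$ solves the equation for $U_{\gamma_\beta}$, with terminal data within $\beta^{-1}\log2$ of $|x|$. Hence
\[
|\cP_\infty(\gamma_\beta)-\beta^{-1}\cP(\mu_\beta)|\leq\beta^{-1}\log2.
\]
By Theorem \ref{thm:shape}, $\gamma_\beta(q)\lesssim\xi_0''(1)^{-1/2}(1-q)^{-1/2}$ on $[q_-,q_+]$. The bound holds on all of $[0,1)$, since $\gamma_\beta$ vanishes before $q_-$ and is constant from $q_+$ on.

By Helly's theorem and dominated convergence, $\gamma_\beta$ converges a.e.\ and in $L^1$ along a sequence $\beta\to\infty$. The limit minimizes $\cP_\infty$, so it is $\gamma_*$. Passing to a further subsequence, $q_-\to\underline q$ and $q_+\to1$, and $\underline q>0$ by Lemma \ref{lem:local}. The estimates for $1-\underline q$ and $\gamma_*$ follow from Theorem \ref{thm:shape}. The lower bound on $f$ gives
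\[
\gamma_*(q')-\gamma_*(q)\gtrsim\xi_0''(1)^{-1/2}\int_q^{q'}(1-y)^{-3/2}\,dy
\]
for continuity points $\underline q<q<q'<1$ of $\gamma_*$. So $\gamma_*$ is strictly increasing on $[\underline q,1)$.
\end{proof}

\section{The pure $p$-spin model below the threshold}\label{sec:sharp}

In this section $\xi_0(q)=q^p$ with $p\geq3$. We first bound the field from below at any marginal Replica Symmetric point.

\begin{lemma}\label{lem:marginal}
If $\lambda>0$, the Parisi measure is $\delta_q$, and $\alpha(q)=1$, then $p(1+\lambda)e^{-\lambda^2/2}\lesssim1$.
\end{lemma}
\begin{proof}
Let $t=\xi'(q)=Tq^{p-1}$. Then
\[
\xi''(q)=\frac{(p-1)t}q,\qquad \chi=\frac{p-2}{(p-1)t}.
\]
We have $\Gamma(q)=q$ and $\Gamma'(q)=1$. If the right derivative of $\Lambda$ at $t$ were positive, then $\Gamma(y)>y$ just to the right of $q$, and $q$ would not minimize $G$. With $b=1$ we have $N_1=F_2$ and $N_2=4F_2-6F_3$, so by \eqref{eq:Lambda},
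\[
6F_3/F_2-4\geq\chi>0.
\]
Thus $F_3/F_2>2/3$. Since $F_3\leq F_2$, we also get $\chi\leq2$, so $t\geq1/4$.

Write $F_j=n_t(0)M_j(h/t,1/t)$, where
\[
M_j(r,s)=\int_\R S^j(x)\cosh(rx)\,e^{-sx^2/2}\,dx.
\]
The ratio $M_3/M_2$ is nonincreasing in $r$, because $\cosh(r'x)/\cosh(rx)$ increases in $|x|$ for $r'>r$ while $S$ decreases. From $(S^2)''=16S^2-20S^3$ we find
\[
\frac{M_3(r,0)}{M_2(r,0)}=\frac{16-r^2}{20}\qquad(r<4),
\]
which is less than $2/3$ at $r=7/4$. By continuity and monotonicity, there is an $s_0\in(0,4)$ such that $M_3/M_2<2/3$ for $r\geq7/4$ and $0<s\leq s_0$. Moreover $M_3/M_2\to0$ as $r\to\infty$, uniformly in $s\in[s_0,4]$, because the mass of the weight escapes to infinity. Hence $(h/t,1/t)$ lies in a universal compact set of the form
\[
\big([0,7/4]\times[0,s_0]\big)\cup\big([0,r_0]\times[s_0,4]\big).
\]
On this set $M_1$ and $M_2$ are finite, positive and continuous. We conclude that $h/t\lesssim1$ and $F_1\asymp F_2\asymp n_t(0)$.

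Now $1-q=F_1$ and $(p-1)tF_2=q$, so $(1-q)/q\lesssim1/(pt)$. It follows that $T/t=q^{-(p-1)}\leq e^{K/t}$. Since $t\geq1/4$, this gives $T-t\lesssim1$, and so
\[
\frac{h^2}t-\lambda^2\leq\Big(\frac ht\Big)^2(T-t)\lesssim1.
\]
Therefore $1\geq(p-1)tF_2\gtrsim p\sqrt t\,e^{-\lambda^2/2}$. Finally $\sqrt t\gtrsim1+\lambda$, because $t\geq1/4$ and $\lambda\leq(h/t)\sqrt t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
If $\lambda^2\leq\log p$, then $p(1+\lambda)e^{-\lambda^2/2}\geq\sqrt p\geq\sqrt{K_1}$. Otherwise the hypothesis gives $p(1+\lambda)e^{-\lambda^2/2}\geq e^{K_1/2}$. So for $K_1$ large, Lemma \ref{lem:marginal} and Proposition \ref{prop:opt} show that $\alpha(q)<1$ whenever $\delta_q$ is the Parisi measure at a point of the ray.

Let $\mathcal I$ be the set of $\beta$ for which the corresponding point of the ray is in $RS$. The Parisi measure $\mu_\beta$ is weakly continuous in $\beta$, since it is the unique minimizer of a jointly continuous functional. So $\mathcal I$ is closed in $(0,\infty)$. It contains all small $\beta$, because $\Gamma'\leq\xi''(1)<1$ leaves only one solution of $\Gamma(y)=y$. It is bounded, by Lemma \ref{lem:alphalarge}. Let $\beta_1=\max\mathcal I$ and $\mu_{\beta_1}=\delta_q$, so that $\alpha(q)<1$.

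By \eqref{eq:slope} and the implicit function theorem, $q$ continues to a branch of points of $Q_*$ for $\beta$ near $\beta_1$. Hence $\alpha<1$ for these $\beta$. By joint continuity, there is also an open interval $O\ni q$ such that, for $\beta$ near $\beta_1$, we have $\mu_\beta(O)>0$ and the function $\Gamma$ of $\mu_\beta$ satisfies $\Gamma'<1$ on $O$. Then $\Gamma(y)=y$ has at most one solution in $O$, so $\supp\mu_\beta$ has exactly one point in $O$. For $\beta>\beta_1$ the measure $\mu_\beta$ is not a point mass. Its support is therefore disconnected for all $\beta$ slightly larger than $\beta_1$.
\end{proof}

\section{Appendix}

In Sects.\ \ref{sec:back} and \ref{sec:forw}, $m$ is a nondecreasing step function with values in $[0,1]$. The arguments follow the method of \cite[Sects.\ 3--4]{LopFRSB}.

\subsection{The backward inequalities}\label{sec:back}

\begin{lemma}\label{lem:back}
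Let $t<T$ and $b\in[m(t-),m(t)]$. For the pair $(u(t,\cdot),b)$, the function $z$ and its derivatives are bounded, and \eqref{eq:back} holds.
\end{lemma}
\begin{proof}
Boundedness follows from (P1). Put $R=zJ-J'$ and $\tilde R=2zJ+J'$. At time $T$, with parameter $b=1$, we have $z=\tanh$ and $J=R=\tilde R=0$. The pair $(u(t,\cdot),b)$ is reached from there by finitely many steps of two kinds: lowering the parameter at a fixed time, and solving the equation backward with $m$ constant and equal to the parameter. We check that each step preserves $J,R,\tilde R\geq0$ on $[0,\infty)$. Note that $J\geq0$ implies $z\geq0$ there.

Lowering the parameter by $d$ adds $dC$ to $J$, adds $3dzC$ to $R$, and leaves $\tilde R$ unchanged.

Now let $m$ be constant, and put $\cM=\cL-2z\partial_x$. For any function $g$,
\[
(\cL g)'=\cL g'+cg',\qquad (\cM g)'=\cM g'-(c+2J)g'.
\]
From $\cL C=-cC$ we get $\cL\log C=-c-2z^2$. Differentiating gives $\cL z=2zJ$. Hence
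\[
\cM z=-2zc,\qquad \cM c=4z^2c-c^2,\qquad \cM z'=4z^2c+(2J-c)(c+J).
\]
It follows in turn that
\begin{gather*}
\cM J=(c+2J)J,\qquad \cM J'=(2c+6J)J'-2zcJ,\\
\cM(zJ)=-zcJ+2zJ^2+(c+J)J'.
\end{gather*}
Combining these,
\[
\cM R=(c+5J)R-3zJ^2,\qquad \cM\tilde R=(4c+8J)\tilde R-12zJ(c+J).
\]
All coefficients and solutions here are bounded. By the maximum principle in backward time, the equation for $J$ preserves $J\geq0$. The last terms in the equations for $R$ and $\tilde R$ are then nonpositive on $[0,\infty)$. Both functions are odd, so they vanish at $x=0$. The maximum principle on the half-line shows that they remain nonnegative.
\end{proof}

\subsection{The forward inequalities}\label{sec:forw}

\begin{lemma}\label{lem:forw}
Suppose that $m=0$ on $[0,t_0)$, and let $\bar\rho$ be as in the proof of Proposition \ref{prop:moments}. Let $t\in[t_0,T)$ and $b\in[m(t-),m(t)]$, and write $\bar\rho(t,\cdot)=e^{bu(t,\cdot)-V}$. Then $V$ is even, its derivatives of positive order are bounded, and \eqref{eq:forw} holds.
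\end{lemma}
\begin{proof}
At time $t_0$, with parameter $b=0$, we have $V=0$. Again there are two kinds of steps, and both preserve evenness. Put $P=V'^2-V''$.

Raising the parameter by $d$ at a fixed time adds $d\,u$ to $V$. This preserves the bounds on $V'$ and the convexity of $V$. It adds $2dV'B+d^2B^2-dC$ to $P$. Each of these three terms is nondecreasing on $[0,\infty)$, the last one by Lemma \ref{lem:back}.

While $m$ is constant, $r=e^{-V}$ solves the heat equation. Each ratio $\partial_x^jr/r$ is then a weighted average of its initial values. So the derivatives of $V$ stay bounded, and the bound $|V'|\leq m$ is preserved. Convexity of $V$ is preserved, since a convolution of log-concave functions is log-concave. Finally, $P=r''/r$ is a ratio of two solutions of the heat equation, so $\partial_sP=\frac12P''-V'P'$. Differentiating,
\[
\partial_sP'=\tfrac12P'''-V'P''-V''P'.
\]
The function $P'$ is bounded and odd. The maximum principle on the half-line shows that $P'\geq0$ is preserved there.
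\end{proof}

\subsection{Proof of Remark \ref{rem:contains}}\label{sec:contains}
Let $(\beta,h)\in AT$, and choose $q\in Q_*$ with $\alpha(q)\leq1$. If $h\geq h_0>0$, then $q\geq\frac12\tanh^2h_0$ by Lemma \ref{lem:alphalarge}. If instead $\xi_0''(0)>0$, Jensen's inequality gives
\[
1\geq\alpha(q)\geq\beta^2\xi_0''(0)(1-q)^2,
\]
so $q\geq1/2$ for large $\beta$ and all $h\geq0$. In both cases $q$ is bounded below by some $q_0>0$ that does not depend on $(\beta,h)$. Apply Lemma \ref{lem:alphalarge} with $\lambda_0^2$ equal to the right side of \eqref{eq:SF}. Once $\beta>\max(1,1/c)$, the inequality $\alpha(q)\leq1$ forces $\lambda>\lambda_0$. Theorem \ref{thm:main} then gives $(\beta,h)\in RS$. \qed

\end{document}
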